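# Higher-Order Spectra Strengthen Graph Networks at Sharp Weisfeiler–Leman Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral features strengthen message-passing networks but add nothing to sufficiently expressive higher-order networks. Spectral features of the $k$-token graph have been proposed as a remedy, but their exact power has remained open. This paper locates them in the Weisfeiler–Leman (WL) hierarchy for every $k\ge2$. The adjacency spectrum of the $k$-token graph has WL dimension exactly $2k-2$, two levels below the classical upper bound. Its Laplacian and normalized Laplacian spectra have dimension exactly $2k$. Projection tensors have dimension $2k$ for all three matrices, so they strictly strengthen invariant graph networks of order $2k$. This confirms a hypothesis of Zhang, Zhao and Maron. In the other direction, spectra of bounded order never subsume color refinement, and refinement with projection tensors subsumes $d$-WL if and only if $d\le k-1$. The proofs expand spectral moments into homomorphism counts and show that the patterns of largest treewidth do not all cancel.

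## 1 Introduction

Graph networks often receive eigenvalues and eigenspace projections as structural features (Lim et al., 2023; Black et al., 2024). These features go beyond message passing, but the two-dimensional folklore Weisfeiler–Leman test already computes them (Fürer, 2010). They therefore cannot help architectures that match this test. After proving this limitation, Zhang et al. (2024) hypothesized that *higher-order* spectral features, such as projection tensors, give further gains. The standard source of such features is the $k$-token graph, or $k$-th symmetric power, which describes $k$ tokens moving on distinct vertices.

Upper bounds for these features are known: $2k$-WL determines the adjacency spectrum of the token graph (Alzaga et al., 2010), and a local variant suffices (Gai et al., 2025). An upper bound does not show that the features gain power as $k$ grows. The question left open is:

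> *Which levels of the WL hierarchy determine order-$k$ spectral features, and which levels do these features subsume?*

We answer both parts for every $k\ge2$:

> *Refinement with order-$k$ projection tensors lies between $(k-1)$-WL and $2k$-WL, and is incomparable with every level in between. For eigenvalues alone, the threshold depends on the matrix.*

| Order-$k$ invariant | Least level that determines it | Levels that it subsumes |
|---|---|---|
| Adjacency spectrum | $2k-2$ | none |
| Laplacian spectrum | $2k$ | none |
| Normalized Laplacian spectrum | $2k$ | none |
| Refinement with projection tensors | $2k$ | $1,\dots,k-1$ |

The upper bounds of $2k$ and the subsumption of $(k-1)$-WL follow from standard arguments. The contributions are the upper bound $2k-2$, all matching lower bounds, and the non-subsumption results.

The analysis has three stages. We first write each spectral moment as a signed sum of homomorphism counts, indexed by schedules of token moves. We then find the largest treewidth in this sum and show that suitable extremal patterns survive. Finally, we construct graph pairs whose only difference can be moved out of the way of every token walk.

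### 1.1 Related works

**Spectral invariant networks.** At order one, spectral invariants have been compared with WL tests by Fürer (2010), Rattan and Seppelt (2023), Arvind et al. (2024) and Zhang et al. (2024). Gai et al. (2025) characterize the homomorphism counts available to adjacency-based networks. Recent work treats truncated encodings (Flora et al., 2026) and graphs with simple spectrum (Hordan et al., 2026). Our results give sharp comparisons at all higher orders.

**Token graphs and interacting particles.** Audenaert et al. (2007) prove that cospectral strongly regular graphs have cospectral $2$-token graphs. Barghi and Ponomarenko (2009) and Alzaga et al. (2010) prove that no fixed order is complete, by bounding it with a higher-dimensional WL test. Evidence for additional power comes largely from computations on strongly regular graphs (Audenaert et al., 2007; Gamble et al., 2010; Thabet et al., 2024). We prove separations for every order. We also show that incompleteness already occurs on pairs that color refinement separates.

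**Homomorphism counts.** Expanding a parameter in homomorphism counts and examining the largest treewidth is the method of Curticapean et al. (2017). Its use for WL dimension is due to Seppelt (2023), Neuen (2024) and Lanzinger and Barceló (2024). Grohe et al. (2022) relate traces to cyclic decompositions, and Montacute and Shah (2022) relate pathwidth to games in which all moves are announced in advance. We use these ideas. The new steps are the exact width bounds for token patterns and the control of their signs.

## 2 Preliminaries

**WL tests.** Graphs are finite and simple, and $n$ is the number of vertices. The test $1$-WL is color refinement. For $d\ge2$, $d$-WL is the folklore $d$-dimensional test. We write $G\equiv_dH$ when $d$-WL does not distinguish $G$ and $H$. We use the following published facts.

- **(F1)** $G\equiv_dH$ if and only if $\hom(F,G)=\hom(F,H)$ for every $F$ of treewidth $\operatorname{tw}F\le d$ (Dvořák, 2010; Dell et al., 2018). Equivalently, $G$ and $H$ satisfy the same sentences of counting logic with $d+1$ variables (Cai et al., 1992).
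- **(F2)** If $\operatorname{tw}F>d\ge1$, there are $G\equiv_dH$ with $\hom(F,G)\ne\hom(F,H)$ (Neuen, 2024).
- **(F3)** The functions $\hom(F,\cdot)$, for pairwise non-isomorphic $F$, are linearly independent (Lovász, 2012).
- **(F4)** For $r\ge2$, oblivious $r$-WL and invariant graph networks of order $r$ ($r$-IGNs) distinguish the same pairs as $(r-1)$-WL (Maron et al., 2019; Grohe, 2021; Geerts and Reutter, 2022).

The *atomic type* of a tuple records its equalities and adjacencies. Oblivious $r$-WL starts from the atomic types of $r$-tuples. Each round records, separately for each coordinate, the multiset of colors obtained by replacing that coordinate.

**Token graphs.** The vertices of the $k$-token graph of $G$ are the $k$-subsets of $V(G)$. Two subsets are adjacent if their symmetric difference is an edge of $G$. Let $A_k$ and $D_k$ be its adjacency and degree matrices. Define diagonal matrices by
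$$
S_k(X,X)=\sum_{v\in X}\deg v,\qquad Q_k(X,X)=|E(G[X])|.
$$
Then $D_k=S_k-2Q_k$.

**Projections.** Let $M=\sum_\lambda\lambda P_\lambda$ be the spectral decomposition of a symmetric matrix. Its *projection label* is
$$
\mathcal P_M(X,Y)=\{(\lambda,P_\lambda(X,Y))\}_\lambda .
$$
This label determines the sequence $(M^t(X,Y))_{t\ge0}$. Given the eigenvalues, the converse holds by polynomial interpolation. For token graphs, the $P_\lambda$ are the projection tensors of order $2k$.

## 3 Main results

### 3.1 Higher-order spectral invariants

**Definition 1 (Token matrices).** A *token matrix* $M=(M_k)_{k\ge1}$ is one of the families
$$
M_k^{\alpha,\beta}=A_k+\alpha S_k+\beta Q_k\quad(\alpha,\beta\in\mathbb R),
\qquad
N_k=D_k^{-1/2}A_kD_k^{-1/2},
$$
with the convention $0^{-1/2}=0$.

The adjacency matrix is $M_k^{0,0}$, the Laplacian is $L_k=-M_k^{-1,2}$, and the normalized Laplacian is $I-N_k$.

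**Definition 2 (Invariants of order $k$).** The *spectrum* is the multiset of eigenvalues of $M_k$. The *projection histogram* is the multiset of labels $\mathcal P_{M_k}(X,Y)$ over all $X,Y$.

For a nonempty finite list of token matrices, *spectral refinement* colors tuples $x\in V(G)^k$. Let $\ell(x,y)$ contain the atomic type of $(x,y)$. When the underlying sets $X,Y$ have the same size $j$, let it also contain $\mathcal P_{M_j}(X,Y)$ for each $M$ in the list. Starting from a constant $\chi^0$, set
$$
\chi^{r+1}(x)=\Bigl(\chi^r(x),\ \{\!\{(\ell(x,y),\chi^r(y)):y\in V(G)^k\}\!\}\Bigr).
$$
Two graphs are distinguished if their color multisets differ in some round.

This is the order-$k$ version of the eigenspace projection test of Zhang et al. (2024). It models a transformer on $k$-tuples with projection tensors as relative positional encodings.

**Definition 3 (Dimension and subsumption).** The *WL dimension* of an invariant is the least $d\ge1$ such that $G\equiv_dH$ implies equal values. An invariant *subsumes* $d$-WL if it distinguishes every pair that $d$-WL distinguishes.

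### 3.2 Eigenvalues

**Theorem 1 (Exact position of token spectra).** Let $k\ge2$ and $\alpha\in\mathbb R$.

1. *Adjacency type.* The spectrum of $M_k^{\alpha,0}$ has WL dimension $2k-2$.
2. *Laplacian type.* For every $\beta\ne0$, the spectrum of $M_k^{\alpha,\beta}$ has WL dimension $2k$.
3. *Normalized type.* The spectrum of $N_k$ has WL dimension $2k$.
4. *No subsumption.* Some pair of graphs distinguished by $1$-WL has equal spectra for every token matrix and every order $j\le k$.

Thus the classical bound is never tight for the adjacency spectrum when $k\ge2$. The Laplacian reaches two levels higher because its diagonal detects edges between occupied vertices.

### 3.3 Projection tensors

**Theorem 2 (Exact position of spectral refinement).** Let $k\ge2$. The following hold for every token matrix and every nonempty finite list of token matrices.

1. *Dimension.* The projection histogram and spectral refinement of order $k$ both have WL dimension $2k$.
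2. *Subsumption.* Spectral refinement of order $k$ subsumes $d$-WL if and only if $d\le k-1$.

**Corollary 1 (Consequences for architectures).** Let $k\ge2$.

1. A $2k$-IGN that also receives projection tensors of the $k$-token graph, through input channels $M_k^t=\sum_\lambda\lambda^tP_\lambda$, can distinguish strictly more pairs than a $2k$-IGN.
2. Spectral refinement of order $k$ is incomparable with $d$-WL for every $k\le d\le 2k-1$.
3. The spectrum of $L_{k+1}$ distinguishes a pair that no spectral refinement of order $k$ distinguishes.

Part 1 confirms the hypothesis of Zhang et al. (2024) at every order $k\ge2$.

## 4 Development of theory

This section states the intermediate results. All proofs are in Appendix B.

### 4.1 Expansion of spectral moments

Let $w=w_1\cdots w_t$, with $t\ge1$, be a word in the letters $A,S,Q,I$. Write $w_k(G)$ for the corresponding product of order-$k$ matrices.

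**Definition 4 (Schedules).** A *schedule* for $w$ consists of a permutation $\sigma$ of the tokens $1,\dots,k$ and an operation at each step $s$:

- a *move* of one token if $w_s=A$;
- a *leaf* at one token if $w_s=S$;
- a *link* between two distinct tokens if $w_s=Q$;
- nothing if $w_s=I$.

The *slot* $(i,s)$ represents token $i$ after $s$ steps. We identify $(i,t)$ with $(\sigma(i),0)$, so time is cyclic. A *stay* is a class of the equivalence relation generated by $(i,s-1)\sim(i,s)$ whenever step $s$ does not move $i$. Two stays *conflict* if they contain distinct slots of the same time. We admit only schedules in which no stay conflicts with itself.

A stay is *idle* if no move begins it. It then belongs to a token that never moves and is fixed by $\sigma$. Without idle stays, the number of stays equals the number of moves.

The *skeleton* of a schedule has one vertex for each stay. A move joins the stay it ends to the stay it begins. A link joins the two stays involved. A leaf attaches a new pendant vertex to the stay involved.

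**Definition 5 (Patterns).** Let $\rho$ partition the stays into *blocks* that are connected under the conflict relation. Suppose that no skeleton edge has both ends in one block. Identifying each block to one vertex and merging parallel edges gives the *pattern* $F_\rho$.

**Theorem 3 (Homomorphism expansion).** For every word $w$,
$$
\operatorname{tr}w_k(G)=\frac1{k!}\sum_{\text{schedules}}\ \sum_\rho\mu(\rho)\hom(F_\rho,G). \tag{1}
$$
Each $\mu(\rho)$ is a nonzero integer independent of $G$, with sign $(-1)^{\#\text{stays}-\#\text{blocks}}$. It equals $1$ if all blocks are singletons.

### 4.2 Width of the patterns

**Theorem 4 (Width bounds).** Let $F$ be a pattern of order $k\ge1$.

1. $\operatorname{tw}F\le2k$, and $\operatorname{tw}(F-v)\le2k-1$ for every block $v$.
2. If there are no links, $\operatorname{tw}F\le\max\{2,2k-2\}$.
3. If $k\ge2$ and there is an idle stay, $\operatorname{tw}F\le2k-1$. If there are also no links, $\operatorname{tw}F\le\max\{3,2k-3\}$.

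Without links, tokens interact only by sharing a block. Cutting the time circle at such a contact saves one level. Reordering the moves between contacts saves a second.

### 4.3 Survival of extremal patterns

By (F3), the coefficient of $\hom(F,\cdot)$ in an expansion is well defined. We call it the coefficient of $F$.

**Theorem 5 (No cancellation).** Let $\alpha\in\mathbb R$.

1. For $k\ge3$, there is a $t$ such that $K_{2k-1}$ has nonzero coefficient in $\operatorname{tr}(M_k^{\alpha,0})^t$.
2. For $k\ge2$, there is a graph $F_k$ with a $K_{2k+1}$ minor, $a$ vertices and $a+b$ edges, that has the following property. For words $w$ of length $a+b$, its coefficient in $\operatorname{tr}w_k$ is nonnegative. The coefficient vanishes unless $w$ has $a$ letters $A$ and $b$ letters $Q$. It is positive for some word ending in $A$.
3. For $k\ge2$, there are $t_1,\dots,t_m\ge1$ such that
$$
p(G)=\sum_{X,Y}\prod_{j=1}^m(M_k^{\alpha,0})^{t_j}(X,Y) \tag{2}
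$$
is a finite combination of homomorphism counts in which $K_{2k+1}$ has nonzero coefficient.

### 4.4 Twists that token walks cannot detect

We use the construction of Fürer (2001). Let $B$ be a connected graph and $W\subseteq E(B)$. The graph $B_W$ has vertices $(v,\xi)$, where $v\in V(B)$ and $\xi$ is an even-weight binary vector indexed by the edges at $v$. The vertices $(v,\xi)$ and $(v',\xi')$ are adjacent if $e=vv'\in E(B)$ and
$$
\xi_e+\xi'_e\equiv\mathbf 1\{e\in W\}\pmod 2. \tag{3}
$$
Write $\pi(v,\xi)=v$, and abbreviate $B_{\{e\}}$ to $B_e$.

**Theorem 6 (Hidden twists).** For every $k$ there is a tree $R$, with at least one edge, that has the following property. Suppose $B$ contains $R$ as a subgraph and $e\in E(R)$. Let $X,Y$ be $j$-sets, $j\le k$, with $\pi(X\cup Y)$ disjoint from $R$. Then $M_j^t(X,Y)$ has the same value in $B_\varnothing$ and $B_e$, for every token matrix $M$ and every $t\ge0$.

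### 4.5 From patterns to WL thresholds

The following known criterion converts Theorems 3–5 into exact dimensions (Seppelt, 2023; Neuen, 2024; Lanzinger and Barceló, 2024).

**Lemma 1.** Let $p=\sum_Fc_F\hom(F,\cdot)$ be a finite sum over pairwise non-isomorphic graphs, and let $d\ge1$. Then $d$-WL determines $p$ if and only if $\operatorname{tw}F\le d$ whenever $c_F\ne0$.

The normalized matrix needs an additional step because its entries involve inverse degrees. We join the graph to a large independent set and expand in the size of that set. The non-subsumption results follow by placing many copies of the tree from Theorem 6 in a base graph of small treewidth.

## 5 Conclusion

Higher-order spectra do strengthen higher-order networks. Their reach in the WL hierarchy grows by two levels per token, and for eigenvalues alone the two Laplacians are two levels ahead of the adjacency matrix. They complement combinatorial refinement and cannot replace it, since no fixed-order spectrum recovers even $1$-WL. These statements concern distinguishing power with exact features. They do not address numerical precision or the size of the smallest separating graphs.

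## A Notation

| Symbol | Meaning |
|---|---|
| $A_k,\ D_k,\ L_k,\ N_k$ | Adjacency, degree, Laplacian and normalized adjacency matrices of the token graph |
| $S_k,\ Q_k$ | Degree sum and internal edge count of a token set |
| $\mathcal P_M,\ \ell,\ \chi^r$ | Projection label, pair label and refinement color |
| $w_k(G)$ | Matrix product given by the word $w$ |
| $\rho,\ F_\rho,\ \mu(\rho)$ | Partition of stays, its pattern and its coefficient |
| $B_W,\ \pi$ | Fürer graph with twisted edges $W$, and its projection to $B$ |

## B Proofs

### B.1 Proof of Lemma 1

Sufficiency is (F1). For necessity, let $G\equiv_dH$. Homomorphism counts are multiplicative under the categorical product, so (F1) gives $G\times Z\equiv_dH\times Z$ for every graph $Z$. Hence
$$
\sum_Fc_F\bigl(\hom(F,G)-\hom(F,H)\bigr)\hom(F,Z)=0\qquad\text{for all }Z.
$$
By (F3), $\hom(F,G)=\hom(F,H)$ whenever $c_F\ne0$. Now (F2) gives $\operatorname{tw}F\le d$. ∎

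### B.2 Proof of Theorem 3

The trace counts closed sequences of $k$-sets. In such a sequence, each $A$ moves a token along an edge, each $S$ selects a token and a neighbor of it, and each $Q$ selects two adjacent tokens.

Ordering the initial set, in one of $k!$ ways, labels the tokens and determines a schedule. For a fixed schedule, the sequences correspond to homomorphisms from the skeleton to $G$ that give conflicting stays distinct images. A self-conflict makes this count zero.

Let $\Gamma$ be the conflict graph. For a homomorphism $h$, expand
$$
\prod_{uv\in E(\Gamma)}\bigl(1-\mathbf 1\{h(u)=h(v)\}\bigr)
$$
and group the edge subsets by their partition $\rho$ into components. Quotients with loops have no homomorphisms to $G$, and parallel edges do not affect the count. This gives (1), with
$$
\mu(\rho)=\prod_{C\in\rho}\ \sum_{\substack{E'\subseteq E(\Gamma[C])\\ (C,E')\text{ connected}}}(-1)^{|E'|}.
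$$
The inner sum is the linear coefficient of the chromatic polynomial of the connected graph $\Gamma[C]$. By Whitney's (1932) broken-circuit theorem, it is nonzero with sign $(-1)^{|C|-1}$. ∎

### B.3 Proof of Theorem 4

Attaching leaves does not raise a treewidth bound that is at least one, so we delete them.

We use the following observation. Suppose bags are arranged in a circle, each edge lies in a bag, and the bags containing each vertex form a cyclic interval. Add one chosen bag to all bags and cut the circle there. The result is a path decomposition.

**Part 1: General patterns.** Let $X_s$ be the set of blocks occupied at time $s$. The times of a stay form a cyclic interval. So do the times of a block, because its stays are connected by overlaps. The observation therefore applies to
$$
X_0,\ X_0\cup X_1,\ X_1,\ X_1\cup X_2,\ \dots
$$
These bags have size at most $k+1$. Adding any $X_s$ gives size at most $2k+1$. If we choose $X_s\ni v$, then $v$ lies in every bag, and deleting it leaves size at most $2k$.

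**Part 2: No links.** Call a time a *contact* if two tokens occupy the same block at that time. If there is no contact, all blocks are singletons. Then $F$ has maximum degree at most two and $\operatorname{tw}F\le2$.

Suppose there is a contact. A stay that is present at no contact is a singleton block with exactly two incident moves. Suppress all such stays to obtain a multigraph $F'$. Restoring the suppressed paths needs only bags of size three, so $\operatorname{tw}F\le\max\{2,\operatorname{tw}F'\}$.

Consider cyclically consecutive contacts $s,s'$. If there is only one contact, they are a full period apart. Between them, each token either remains in its stay or traverses exactly one edge of $F'$. Choose tokens $c,d$ that share a block at $s'$. Process the tokens one at a time, starting with $c$ and then $d$. Record the occupied sets, and between consecutive ones record their union.

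Before the first transition, two tokens share a block. After each later transition, $c$ and $d$ share a block. Thus each transition has at most $k-1$ occupied blocks on one side, and its union bag has size at most $k$.

After this reordering, every remaining stay still occupies a cyclic interval. Two conflicting stays in one block overlap at a contact, and the configurations at contacts are unchanged. Hence every block also occupies a cyclic interval. Adding the occupied set at one contact gives bags of size at most $k+(k-1)$. Therefore $\operatorname{tw}F'\le2k-2$.

**Part 3: Idle stays.** Let $v$ be the block of an idle stay. Remove its token and replace all operations involving that token by $I$. Split the remaining stays of $v$ into singletons. This gives a pattern of order $k-1$ that contains $F-v$, apart from isolated vertices. Apply parts 1 and 2 to this pattern and add $v$ to every bag. ∎

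### B.4 Proof of Theorem 5

**Part 1: Adjacency traces.** Only the word $A^t$ can contribute $K_{2k-1}$, because a letter $S$ creates a vertex of degree one. For $k\ge3$,
$$
\operatorname{tw}K_{2k-1}=2k-2>\max\{3,2k-3\}.
$$
By Theorem 4, a contributing schedule has no idle stay, so it has exactly $t$ stays. Every contribution therefore has sign $(-1)^{t-(2k-1)}$. It remains to exhibit one.

Put $q=k-1\ge2$ and label the vertices of $K_{2k-1}$ by $\mathbb Z_{2q+1}$. We move the tokens in $2q+1$ phases, allowing them to share vertices. At the start of phase $i$, they occupy $i,\dots,i+q-1$, with two tokens on $i$. One of these two follows the walk
$$
i\to i+1\to i\to i+2\to i\to\cdots\to i\to i+q .
$$
The other then moves from $i$ to $i+1$. This is the starting configuration of phase $i+1$. After all phases, choose $\sigma$ to match the final and initial positions.

Every edge is traversed. Vertex $i$ is occupied continuously from a time in phase $i-q$ until the last move of phase $i$, and is otherwise empty. This interval is shorter than a period, so no stay conflicts with itself. Each stay at $i$ after the first overlaps an earlier one. Grouping stays by their vertex thus gives connected blocks, and the pattern is $K_{2k-1}$.

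**Part 2: Traces with links.** Use phases $i\in\mathbb Z_{2k+1}$. At the start of phase $i$, the tokens carry the names $i,\dots,i+k-1$. For $j=1,\dots,k-1$ in turn, link the tokens named $i$ and $i+j$, and then move both. Finally, move the token named $i$ once more and rename it $i+k$. Close the schedule by matching names. Every stay is shorter than a period, so the schedule is admitted. Its word ends in $A$.

Let $F_k$ be its skeleton, with $a$ moves and $b$ links. The stays with a given name form a path, and the renaming move joins the paths named $i$ and $i+k$. Since $\gcd(k,2k+1)=1$, the moves form one cycle through all stays. Each stay has at most one link. Links join names that differ by $1,\dots,k-1$, so no link is parallel to a move.

Hence $F_k$ is simple, has $a$ vertices and $a+b$ edges, and has all degrees in $\{2,3\}$. Contracting the named paths gives $K_{2k+1}$.

Now suppose that a word of length $a+b$ has a pattern isomorphic to $F_k$. There are no leaves. Counting edges shows that there is no letter $I$ and that no parallel edges were merged. Since $\operatorname{tw}F_k\ge2k$, there is no idle stay. Each stay then contributes at least two to the degree of its block, so every block is a singleton. Thus the word has $a$ moves and $b$ links, and $\mu(\rho)=1$. The schedule above gives a positive contribution.

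**Part 3: Products of entries.**

*Expansion.* Order $X$ and $Y$, and introduce *terminals* $x_1,\dots,x_k,y_1,\dots,y_k$. Expand the $j$-th factor of (2) into words in $A,S$. A *branch* for this factor consists of operations as in Definition 4 and a permutation $\sigma$. Its time is linear: slot $(i,0)$ is the terminal $x_i$, and slot $(i,t_j)$ is the terminal $y_{\sigma(i)}$. All $m$ branches share the terminals.

Define stays as before. Two stays conflict if they contain distinct slots of the same time in the same branch. Self-conflicts are again excluded. The proof of Theorem 3 expands $p$ over these systems of branches and their partitions. The prefactor is $(k!)^{-2}$, each leaf carries a factor $\alpha$, and $\mu(\rho)$ obeys the same sign rule.

*Width.* Let $U$ be the set of blocks containing terminals. We claim that
$$
|U|\le2k-1\quad\Longrightarrow\quad\operatorname{tw}F_\rho\le2k-1. \tag{4}
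$$
A block outside $U$ lies in a single branch. It therefore suffices to decompose each branch, together with $U$, into bags of size at most $2k$, one of which is $U$.

Fix a branch and delete its leaves. Mark its first time, its last time and its contacts. Suppress the stays that are present at no marked time. As in Appendix B.3, restoring them needs only bags of size $3\le2k$. Between consecutive marked times, process the tokens one at a time. If the later time is a contact, start with two tokens that meet there. Let $U_y$ be the set of blocks containing a terminal $y_i$, and add $U_y$ to every bag.

This gives a path decomposition with first bag $U$. Blocks outside $U$ occupy intervals, as before. In a block of $U\setminus U_y$, every stay in this branch is connected, by conflicts in this branch, to a stay containing some $x_i$. Such a block therefore occupies an initial interval.

The bag sizes are bounded as follows.

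- If there is no contact, every bag is contained in $U$.
- Between two contacts, a bag has at most $k$ blocks before $U_y$ is added.
- Before the first contact, the bag of the first transition has at most one block outside $U$. The later bags have at most $k$ blocks before $U_y$ is added.
- After the last contact, every bag lies in the union of $U_y$ and the set occupied at that contact.

All sizes are at most $2k$, which proves (4).

*Signs.* Suppose the pattern is $K_{2k+1}$. There are no leaves, and by (4) the terminals lie in distinct blocks. So every token moves in every branch. A token with $u$ moves in a branch creates $u-1$ stays without terminals. The number of stays is therefore $2k+\sum_j(t_j-k)$, and all contributions have the same sign.

*Existence.* On the vertex set $\{x_1,\dots,x_k,y_1,\dots,y_k,z\}$, take the following branches, and let the $t_j$ be their lengths.

- For each permutation $\sigma$, move each token $i$ from $x_i$ to $y_{\sigma(i)}$.
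- For each $i\ne i'$, move token $i$ along $x_i\to x_{i'}\to y_i$. Then move every other token $l$ from $x_l$ to $y_l$.
- For each $i\ne i'$, first move every token $l\ne i$ from $x_l$ to $y_l$. Then move token $i$ along $x_i\to y_{i'}\to y_i$.
- Move all tokens to $z$, and then move each token $i$ to $y_i$.

Each extra stay at $x_{i'}$ or $y_{i'}$ conflicts with the terminal stay there, and the stays at $z$ conflict with each other. Grouping stays by vertex gives the pattern $K_{2k+1}$. ∎

### B.5 Proof of Theorem 6

**Lemma 2 (Moving the twist).** Suppose the edges $e,e'$ lie in one component of $B-Z$. Then there is an isomorphism $B_e\to B_{e'}$ that preserves $\pi$ and fixes $\pi^{-1}(Z)$ pointwise.

*Proof.* Let $f,f'$ be distinct edges at $v$. Flipping $\xi_f$ and $\xi_{f'}$ in every vertex $(v,\xi)$ is an isomorphism $B_f\to B_{f'}$, by (3). Compose these maps along a path in $B-Z$. ∎

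The next lemma is the three-branch evasion argument of Parsons (1978). Let $R_0$ be a single edge. Form $R_{c+1}$ by joining a new root to one vertex in each of three copies of $R_c$.

**Lemma 3 (Evasion).** Let $Z_1,\dots,Z_t$ each contain at most $c$ vertices of $R_c$. There are edges $e_1,\dots,e_t$ of $R_c$ such that $e_s$ has no endpoint in $Z_s$, and $e_s,e_{s+1}$ lie in one component of $R_c-(Z_s\cap Z_{s+1})$.

*Proof.* The case $c=0$ is immediate. For $R_{c+1}$, call $s$ *critical* if $Z_s$ has $c+1$ vertices in one of the three copies. Split the time range at the critical times into closed intervals.

For each interval, choose a copy that is occupied at neither of its critical endpoints. This copy contains at most $c$ vertices of each $Z_s$ in the interval, so induction applies there. At a critical time, the root and the copies chosen for the two adjoining intervals all avoid $Z_s$. The two strategies can therefore be joined through the root. ∎

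*Proof of Theorem 6.* Take $R=R_{2k}$. The case $t=0$ is trivial. For $t\ge1$, write
$$
M_j^t(X,Y)=\sum_{X=X_0,X_1,\dots,X_t=Y}\ \prod_{s=1}^tM_j(X_{s-1},X_s).
$$
Group the sequences by $(\pi(X_0),\dots,\pi(X_t))$, and fix one group. Apply Lemma 3 to $Z_s=\pi(X_{s-1})\cup\pi(X_s)$, and set $e_0=e$.

For $0\le s<t$, Lemma 2 gives an isomorphism $\theta_s:B_{e_{s+1}}\to B_{e_s}$ that fixes $\pi^{-1}(\pi(X_s))$ and moves only vertices over $R$. For $s\ge1$, this uses $\pi(X_s)\subseteq Z_s\cap Z_{s+1}$. For $s=0$, it uses that $\pi(X)$ avoids $R$.

Put $\psi_s=\theta_0\circ\cdots\circ\theta_{s-1}:B_{e_s}\to B_e$, with $\psi_0$ the identity, and let $X_s'=\psi_s(X_s)$. The maps $\psi_s$ depend only on the group, and they fix $X$ and $Y$. Hence $(X_s)\mapsto(X'_s)$ permutes the group. Moreover, $\psi_s$ and $\psi_{s-1}$ agree on $X_{s-1}$. Indicating the graph in brackets, we get
$$
M_j[B_e](X'_{s-1},X'_s)=M_j[B_{e_s}](X_{s-1},X_s)=M_j[B_\varnothing](X_{s-1},X_s).
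$$
For the last equality, the entry depends only on the neighborhoods of the vertices in $X_{s-1}\cup X_s$. These agree in the two graphs because $e_s$ has no endpoint in $Z_s$. Summing over all groups proves the theorem. ∎

**Lemma 4 (Separation and cospectrality).** Let $B$ be connected and $e\in E(B)$.

1. If $\operatorname{tw}B\le d$, then $B_\varnothing\not\equiv_dB_e$.
2. If $B$ contains $k+1$ disjoint copies of $R_{2k}$, then $B_\varnothing$ and $B_e$ have equal spectra for every token matrix and every order $j\le k$.

*Proof.* Part 1 is the argument of Roberson (2022). The lifts of a homomorphism $h:B\to B$ to $B_e$ are the solutions of a linear system over $\mathbb F_2$. Its lifts to $B_\varnothing$ solve the corresponding homogeneous system, so there are at least as many. The identity has no lift to $B_e$, because summing (3) over all edges would give $0=1$. Thus $\hom(B,B_\varnothing)>\hom(B,B_e)$, and (F1) applies.

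For part 2, fix a value of $\pi(X)$ and choose an edge $e'$ in a copy of $R_{2k}$ that avoids it. By Theorem 6, the sum of $M_j^t(X,X)$ over the sets with this projection is the same in $B_\varnothing$ and $B_{e'}$. By Lemma 2, it is the same in $B_{e'}$ and $B_e$. Hence the traces of all powers agree. ∎

### B.6 Proof of Theorem 1

**Upper bounds.** Equivalent graphs have the same $n$, and traces of powers determine the spectrum. Expanding $(M_k^{\alpha,\beta})^t$ into words, Theorems 3 and 4 and (F1) give the bound $2k$. When $\beta=0$ there are no links, and they give $2k-2$.

For $N_k$, choose a polynomial $g$ with $g(u)=1/u$ for the integers $1\le u\le kn$. Then $\operatorname{tr}N_k^t=\operatorname{tr}(g(D_k)A_k)^t$ on all $n$-vertex graphs. Substituting $D_k=S_k-2Q_k$ gives the bound $2k$.

**Part 1: Adjacency type.** For $k\ge3$, the lower bound follows from Theorem 5(1) and Lemma 1.

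For $k=2$, the graphs $C_6$ and $2C_3$ are $1$-WL equivalent, and $S_2=4I$ on both. The token graph of $C_6$ is bipartite, since each move changes the parity of the number of tokens in one color class. The token graph of $2C_3$ contains a triangle. So $\operatorname{tr}A_2^3$ differs, and the spectra differ.

**Part 2: Laplacian type.** By Theorem 5(2), the coefficient of $F_k$ in $\operatorname{tr}(M_k^{\alpha,\beta})^{a+b}$ is a positive multiple of $\beta^b$. Since $\operatorname{tw}F_k\ge2k$, Lemma 1 gives the lower bound.

**Part 3: Normalized type.** Suppose that $(2k-1)$-WL determines the spectrum of $N_k$, and let $G\equiv_{2k-1}H$. For $r\ge1$, let $G^{+r}$ be obtained by adding $r$ pairwise non-adjacent vertices, each adjacent to all of $G$. Then
$$
\hom(F,G^{+r})=\sum_{J\subseteq V(F)\text{ independent}}r^{|J|}\hom(F-J,G). \tag{5}
$$
By (F1), $G^{+r}\equiv_{2k-1}H^{+r}$. So these two graphs have the same $\operatorname{tr}N_k^a$, where $a$ is from Theorem 5(2).

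Choose $g$ with $g(u)=1/u$ for the integers $1\le u\le k(n+r)$. Expand $\operatorname{tr}(g(D_k)A_k)^a$ on $G^{+r}$ by (1), and then apply (5). There are two kinds of terms.

- If $J$ contains a block, then $\operatorname{tw}(F-J)\le2k-1$ by Theorem 4(1). These terms agree for $G$ and $H$.
- The terms in which $J$ contains only leaves give each leaf $r$ additional images. Their sum is the same trace on $G$, with $S_k$ replaced by $S_k+krI$.

The sums of the second kind must therefore agree for $G$ and $H$. The diagonal entries of $D_k+krI$ lie in $[1,k(n+r)]$, so this sum equals $\varphi_G(kr)$, where
$$
\varphi_G(z)=\operatorname{tr}\bigl((zI+D_k)^{-1}A_k\bigr)^a .
$$
The rational functions $\varphi_G$ and $\varphi_H$ agree at infinitely many points and hence coincide. Thus $(2k-1)$-WL determines the coefficient of $z^{-a-b}$ in their expansion at infinity, which is
$$
(-1)^b\sum_{j_1+\dots+j_a=b}\operatorname{tr}\bigl(D_k^{j_1}A_k\cdots D_k^{j_a}A_k\bigr).
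$$
Substitute $D_k=S_k-2Q_k$. Every word with $a$ letters $A$ and $b$ letters $Q$ that ends in $A$ appears with weight $2^b$, and all other words that appear contain $S$. By Theorem 5(2), $F_k$ has a positive coefficient. This contradicts Lemma 1.

**Part 4: No subsumption.** Let $B$ be the tree formed by joining a root to $k+1$ copies of $R_{2k}$, and apply both parts of Lemma 4. ∎

### B.7 Proof of Theorem 2

**Part 1: Upper bound.** Fix $n$. Call a function of an $n$-vertex graph and a tuple of vertices *definable* if each of its finitely many level sets has a defining formula in counting logic with $2k+1$ variables. Definable functions are closed under pointwise operations, permutation of variables, and summation over one variable.

For injective $j$-tuples $x,y$, with $j\le k$, let $u_t(x,y)$ be the entry of $M_j^t$ at their underlying sets. The functions $u_0$ and $u_1$ are definable from atomic types and degrees. Moreover,
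$$
u_{t+1}(x,y)=u_1(x,x)\,u_t(x,y)+\sum_{i=1}^j\sum_{z\notin x}u_1\bigl(x,x[i\to z]\bigr)\,u_t\bigl(x[i\to z],y\bigr),
$$
where $x[i\to z]$ replaces the $i$-th coordinate by $z$. This uses one variable besides $x$ and $y$, so every $u_t$ is definable.

On $n$-vertex graphs, finitely many $t$ determine the whole sequence $(u_t)$ and the spectrum. Hence the labels $\ell$ are definable. By induction, so is each $\chi^r$, because the number of tuples $y$ with a given label and color is an iterated sum. By (F1), $2k$-WL determines spectral refinement. The first round of refinement determines the projection histogram.

**Part 1: Lower bound.** It suffices to treat the histogram. It determines
$$
\operatorname{tr}M_k^t=\sum_{X,Y}M_k^0(X,Y)\,M_k^t(X,Y),
$$
so Theorem 1 covers $N_k$ and the case $\beta\ne0$. For $\beta=0$, the histogram determines (2). By Theorem 5(3) and Lemma 1, $(2k-1)$-WL does not determine (2).

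**Part 2: Levels below $k$.** The label $\ell(x,y)$ records the atomic type of $x$ and the coordinates in which $x$ and $y$ agree. Spectral refinement therefore refines oblivious $k$-WL. By (F4), it subsumes $(k-1)$-WL.

**Part 2: Level $k$.** Build $B$ from a clique on $k+1$ vertices. Choose three distinct $k$-subsets $T_1,T_2,T_3$ of the clique, which is possible because $k\ge2$. For each $i$, add $2k+1$ copies of $R_{2k}$, and join one vertex of each copy to all of $T_i$. Then $\operatorname{tw}B=k$. By Lemma 4, $k$-WL distinguishes $B_\varnothing$ from $B_e$, while all their token spectra of order at most $k$ agree.

Call a copy attached to $T_i$ *safe* for a $k$-tuple $x$ if it avoids $\pi(x)$ and $T_i\not\subseteq\pi(x)$. We need two facts.

- All copies that are safe for $x$ lie in one component of $B-\pi(x)$. Indeed, each is adjacent to a remaining vertex of the clique.
- For any $x,y$, some copy is safe for both. Each tuple covers at most one $T_i$, and together they meet at most $2k$ copies.

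We prove by induction on $r$ that
$$
\chi^r[B_\varnothing](x)=\chi^r[B_e](x)\quad\text{whenever $e$ lies in a copy safe for }x. \tag{6}
$$
The case $r=0$ is trivial. For the inductive step, fix $x$, $e$ and a value of $\pi(y)$. Choose an edge $e'$ in a copy that is safe for both $x$ and $y$. Lemma 2 gives an isomorphism $\theta:B_{e'}\to B_e$ that preserves $\pi$ and fixes $x$.

For every $y$ with this projection, the atomic type of $(x,y)$ is the same in $B_\varnothing$ and $B_{e'}$. By Theorem 6 and equality of the spectra, so are the projection labels. Together with the inductive hypothesis, this gives
$$
\begin{aligned}
\ell[B_\varnothing](x,y)&=\ell[B_{e'}](x,y)=\ell[B_e](x,\theta y),\\
\chi^r[B_\varnothing](y)&=\chi^r[B_{e'}](y)=\chi^r[B_e](\theta y).
\end{aligned}
$$
The map $y\mapsto\theta y$ permutes the tuples with this projection. Combining these permutations over all projections matches the two multisets that define $\chi^{r+1}(x)$. This proves (6).

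Finally, fix any $e$. For each value of $\pi(x)$, choose an edge $e'$ in a safe copy. Apply (6), followed by a $\pi$-preserving isomorphism $B_{e'}\to B_e$. The color multisets of $B_\varnothing$ and $B_e$ then agree in every round. So spectral refinement does not subsume $d$-WL for any $d\ge k$. ∎

### B.8 Proof of Corollary 1

By Theorem 2(1), some $G\equiv_{2k-1}H$ have different projection histograms. By (F4), no $2k$-IGN distinguishes them. Their multisets of vectors $(M_k^t(X,Y))_{0\le t\le T}$ differ for sufficiently large $T$, since these multisets determine the spectrum and then the labels. A pointwise network followed by sum pooling separates two distinct finite multisets. A network can also ignore the additional channels, so the gain is strict. This proves part 1.

Part 2 combines the two parts of Theorem 2. For part 3, the spectrum of $L_{k+1}$ has dimension $2k+2$, whereas $2k$-WL determines every spectral refinement of order $k$. ∎

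## C Case study: Two tokens on strongly regular graphs

We compute the first moment that shows the gap between $A_2$ and $L_2$.

Consider $\operatorname{tr}(M_2^{\alpha,\beta})^6$. Its patterns have at most six edges. A pattern with an isolated vertex has an idle token and no links, so it has treewidth at most two. The only other graph with at most six edges and treewidth above two is $K_4$. On a fixed copy of $K_4$, the contributing closed sequences are of two kinds, both with $\mu=1$.

- **No token is idle.** The moves form a $4$-cycle and the links are its diagonals. There are $3$ cycles, $2$ orientations, $2\cdot2$ orders for the moves between the links, and $6$ starting steps. The total weight is $144\beta^2$.
- **One token is idle.** The other token traverses the opposite triangle and is linked to the idle one at each vertex. There are $4$ idle positions, $2$ orientations and $6$ starting steps. The total weight is $48\beta^3$.

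Let $\kappa(G)$ be the number of $4$-cliques in $G$. For $G\equiv_2H$, we obtain
$$
\operatorname{tr}\bigl(M_2^{\alpha,\beta}[G]\bigr)^6-\operatorname{tr}\bigl(M_2^{\alpha,\beta}[H]\bigr)^6=(144\beta^2+48\beta^3)\bigl(\kappa(G)-\kappa(H)\bigr).
$$

The $4\times4$ rook's graph and the Shrikhande graph are strongly regular with parameters $(16,6,2,2)$, so they are $2$-WL equivalent. They have $8$ and $0$ four-cliques, respectively. Their $2$-token adjacency spectra agree by Theorem 1. For the Laplacian, $\beta=2$, and the values of $\operatorname{tr}L_2^6$ differ by $960\cdot8=7680$.
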